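# A Sharp Comparison of Kronecker and Two-Step Kernel Ridge Regression in the Maximum Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kronecker and two-step kernel ridge regression are the two standard closed-form methods for learning from a complete matrix of pairwise labels. Stock et al. (2018) related them algebraically, proved that a product of universal kernels is universal, and derived consistency in mean squared error. Universality concerns the maximum norm, so one may hope for consistency in stronger norms as well.

We determine how far this is possible. With $n$ labels, the largest prediction that the Kronecker method can produce from bounded labels exceeds that of the two-step method by a factor $O(\min\{n^{1/3},(nL)^{1/4}\})$, where $L$ is a logarithmic condition number. The first term is optimal up to a constant and the second up to a factor $n^{\varepsilon}$. Suppose next that ridge regression with each factor kernel converges uniformly for all continuous targets. Then so does the two-step method. Under a source condition the Kronecker method converges in $L^4$, but for every $p>4$ it can diverge in $L^p$ at a polynomial rate.

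## 1 Introduction to worst-case errors in pairwise learning

### 1.1 Prediction settings and complete datasets

In pairwise learning a label is attached to a dyad $(u,v)$, which consists of an instance $u\in\mathcal U$ and a task $v\in\mathcal V$. A complete dataset has $m$ instances, $q$ tasks and a matrix $\mathbf Y$ holding all $n=mq$ labels. Following Stock et al. (2018), a test dyad belongs to Setting A if both of its objects were seen in training. It belongs to Setting B if only the instance is new, to Setting C if only the task is new, and to Setting D if both are new.

Given kernels $k$ on $\mathcal U$ and $g$ on $\mathcal V$, kernel ridge regression (KRR) can be applied in two ways. Kronecker KRR solves one problem with the product kernel. Two-step KRR regresses over the instances and then over the tasks.

### 1.2 Squared error and maximum error

Stock et al. rewrite two-step KRR as a pairwise least-squares method with a modified kernel (their Theorems 2 and 3). They show that the product kernel is universal whenever $k$ and $g$ are (Theorem 5), and they obtain consistency in mean squared error by spectral filtering (Section 3.4).

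Thus the Kronecker hypothesis space contains a uniformly good approximation of every continuous target. Whether the algorithm finds one is a separate question. It matters when dyads are screened by their predicted labels, since a few extreme predictions then decide the outcome.

KRR can already behave badly in the maximum norm with a single kernel. We therefore ask whether good behavior of the two factors is *inherited*, as universality is.

### 1.3 Scope and objectives of this paper

The Lebesgue constant of a prediction is its largest absolute value over all label matrices with entries in $[-1,1]$. For two-step KRR it is the product of the constants of the two factors. For Kronecker KRR with the same kernels we prove the following.

- **An upper bound.** The constant is larger by at most a factor $C\min\{n^{1/3},(nL)^{1/4}\}$, in all four settings (Theorem 1).
- **Matching examples.** The factor $n^{1/3}$ is attained up to a constant. The factor $(nL)^{1/4}$ is attained up to $n^{\varepsilon}$ throughout the range in which it is the smaller one (Theorem 2).
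- **The exact range of consistency.** Uniform convergence of the factors gives convergence in $L^4$ under a source condition (Theorem 3). The exponent 4 cannot be increased (Theorem 4 and Corollary 1).

The only general bound on this factor that we know of is $\sqrt n$, from the Cauchy–Schwarz inequality. The strongest earlier examples that we know of come from double Fourier series. They give about $n^{1/4}$, with factors that do not converge uniformly. Section 4 discusses this literature.

## 2 Pairwise learning methods as weighted sums of labels

For a matrix, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_\infty$ is the largest absolute row sum, and $|\cdot|_1$ is the sum of the absolute values of all entries. The letters $c,C$ denote positive absolute constants that may change between occurrences. The constants $c_\varepsilon,C_\varepsilon$ depend only on $\varepsilon$. We write $h(t)=1/(1+e^{-t})$.

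### 2.1 Two-step and Kronecker kernel ridge regression

Let $\mathbf K$ and $\mathbf G$ be the Gram matrices, and put $\mathbf H_{\mathbf K}(\lambda)=\mathbf K(\mathbf K+\lambda\mathbb I)^{-1}$. Let $\mathbf k$ and $\mathbf g$ hold the kernel values between the test objects $u,v$ and the training objects. The two predictions are

$$
f^{\rm TS}(u,v)=\mathbf k^\top(\mathbf K+\lambda_u\mathbb I)^{-1}\mathbf Y(\mathbf G+\lambda_v\mathbb I)^{-1}\mathbf g,
$$

$$
f^{\rm KK}(u,v)=(\mathbf g\otimes\mathbf k)^\top(\mathbf G\otimes\mathbf K+\lambda\mathbb I)^{-1}\operatorname{vec}(\mathbf Y).
$$

By positive semidefiniteness, $\mathbf k=\mathbf K\mathbf w$ and $\mathbf g=\mathbf G\mathbf w'$, where $\mathbf w=\mathbf K^+\mathbf k$ and $\mathbf w'=\mathbf G^+\mathbf g$. Let $\mathbf P_\sigma$ and $\mathbf Q_s$ be the spectral projections of $\mathbf K$ and $\mathbf G$. To a filter $F(\sigma,s)$ we associate the weight matrix

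$$
\mathbf W[F]=\sum_{\sigma,s>0}F(\sigma,s)\,(\mathbf P_\sigma\mathbf w)(\mathbf Q_s\mathbf w')^\top .
$$

Both predictions have the form $\sum_{ij}\mathbf W[F]_{ij}\mathbf Y_{ij}$, with

$$
F^{\rm TS}=\frac{\sigma}{\sigma+\lambda_u}\cdot\frac{s}{s+\lambda_v},\qquad F^{\rm KK}=\frac{\sigma s}{\sigma s+\lambda}.
$$

The summands of $\mathbf W[F]$ are orthogonal, so

$$
|\mathbf W[F]|_1^2\le n\sum_{\sigma,s}|F(\sigma,s)|^2\,\|\mathbf P_\sigma\mathbf w\|_2^2\,\|\mathbf Q_s\mathbf w'\|_2^2. \tag{1}
$$

### 2.2 Lebesgue constants

**Definition 1.** At a given test dyad, let

$$
\Lambda^{\rm KK}_\lambda=|\mathbf W[F^{\rm KK}]|_1,\qquad \Lambda^{\rm TS}=\sup_{\lambda_u,\lambda_v>0}|\mathbf W[F^{\rm TS}]|_1 .
$$

For a Gram matrix, let $\Lambda(\mathbf K)=\sup_{\lambda>0}\|\mathbf H_{\mathbf K}(\lambda)\|_\infty$.

The two-step weight matrix has rank one, and hence

$$
\Lambda^{\rm TS}=\sup_{\lambda_u}\|\mathbf H_{\mathbf K}(\lambda_u)\mathbf w\|_1\cdot\sup_{\lambda_v}\|\mathbf H_{\mathbf G}(\lambda_v)\mathbf w'\|_1. \tag{2}
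$$

In particular, $\Lambda^{\rm TS}\le\Lambda(\mathbf K)\Lambda(\mathbf G)$ at every training dyad. We measure the conditioning of the Kronecker problem by

$$
L=\log\big(e+\|\mathbf K\|\,\|\mathbf G\|/\lambda\big).
$$

### 2.3 The large-sample limit

For statements on consistency, $\mathcal U$ and $\mathcal V$ are compact metric spaces with probability measures of full support. The kernels are continuous, with integral operators $\mathcal K$ and $\mathcal G$. Put $H_{\mathcal K}(\lambda)=\mathcal K(\mathcal K+\lambda)^{-1}$. For a regression function $f$, the population versions of the two methods are

$$
f^{\rm TS}_{\lambda_u,\lambda_v}=\big(H_{\mathcal K}(\lambda_u)\otimes H_{\mathcal G}(\lambda_v)\big)f,\qquad f^{\rm KK}_\lambda=H_{\mathcal K\otimes\mathcal G}(\lambda)f .
$$

**Definition 2.** The kernel $k$ is *ridge-universal* if $H_{\mathcal K}(\lambda)\phi\to\phi$ uniformly as $\lambda\to0$, for every $\phi\in C(\mathcal U)$.

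Such a kernel is universal, and KRR itself supplies the approximations. We say that $f$ satisfies a *source condition* if $f\in(\mathcal K\otimes\mathcal G)^\nu L^2$ for some $\nu>0$.

## 3 Theoretical considerations

Subsection 3.1 proves the upper bound. Subsection 3.2 constructs a well-conditioned example, and Subsection 3.3 amplifies it to reach both exponents. Subsection 3.4 treats consistency. Standard facts are collected in the appendix.

### 3.1 Kronecker kernel ridge regression as a mixture of two-step models

The Kronecker filter can be approximated by signed combinations of two-step filters. In logarithmic variables, call

$$
F(x,z)=\int h(x-t)\,h(t'-z)\,d\tau(t,t')
$$

a *mixture of mass $T$* if $\tau$ is a complex measure of total variation at most $T$.

**Lemma 1.** Let $L,T\ge1$, and let $x\le L$ and $z\ge0$ be independent real random variables. There is a mixture $F$ of mass $CT$ such that

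$$
\mathbb E\,|h(x-z)-F(x,z)|^2\le C\,\frac{\min\{T,L\}}{T^2}.
$$

*Proof.* Let $D(t)=h(t+\frac12)-h(t-\frac12)$. This is the density of a logistic variable plus an independent uniform variable on $[-\frac12,\frac12]$. Write $h=\Psi+\Delta$ with $\Psi=D*h$. We approximate the two terms separately.

*The term $\Psi$.* Let $\xi$ have density $D$ and let $\xi'$ be logistic, with $x,z,\xi,\xi'$ independent. Then

$$
\Psi(x-z)=\int D(x-t)\,h(t-z)\,dt=\mathbb P(x+\xi>z+\xi'\mid x,z).
$$

If $T\ge L$, restrict the integral to $[-T,L+T]$. The result is a mixture of mass $6T$, and the error is at most $h(-T)+\mathbb P(\xi>T)\le3e^{-T}$.

If $T<L$, put $N=\lceil T\rceil$. Let $t_1<\dots<t_{N-1}$ cut the line into $N$ intervals of equal probability for the continuous variable $x+\xi$, and put $t_N=\infty$. Define

$$
F_0(x,z)=\sum_{i=1}^{N-1}\mathbb P(t_i<x+\xi\le t_{i+1}\mid x)\,h(t_i-z).
$$

Since $\mathbb P(x+\xi>t\mid x)=\int_{-1/2}^{1/2}h(x+y-t)\,dy$, this is a mixture of mass $2N$.

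The difference $\Psi(x-z)-F_0(x,z)$ is nonnegative. It is at most the conditional probability that $x+\xi$ and $z+\xi'$ fall in the same interval. That probability lies in $[0,1]$ and has mean $1/N$, so the mean squared error is at most $1/T$.

*The term $\Delta$.* Put $\varsigma(\omega)=\mathrm i\sinh(\pi\omega)/\pi$. By Property 1, $\varsigma\,\widehat{h'}=\mathrm i\omega$. This has two consequences.

- We have $\widehat\Delta=(1-\widehat D)/\varsigma$. All derivatives of $\widehat D$ are bounded and $\widehat D(0)=1$. Hence $\widehat\Delta$ is smooth, and it and each of its derivatives are $O(e^{-\pi|\omega|})$.
- If $\widehat\varphi$ is smooth with compact support, then $\varphi=\varphi^\circ*h$, where $\widehat{\varphi^\circ}=\varsigma\widehat\varphi$. Indeed, both sides have the same derivative and vanish at $-\infty$.

Choose a smooth real function $\chi$ supported in $[-1,1]$ with $\sum_{j\in\mathbb Z}\chi(\omega-j)^2=1$. Define $\widehat{\varphi_j}=\chi(\cdot-j)\widehat\Delta$ and $\widehat{\psi_j}=\chi(\cdot-j)$. Then

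$$
\Delta(x-z)=\sum_j\int\varphi_j(x-t)\,\psi_j(t-z)\,dt. \tag{3}
$$

Let $\eta(t)=(1+t^2)^{-2}$. Four integrations by parts in the inverse Fourier transforms give

$$
|\varphi_j|\le Ce^{-\pi|j|}\eta,\qquad|\psi_j|\le C\eta,\qquad|\varphi_j^\circ|\le C\eta,\qquad|\psi_j^\circ|\le Ce^{\pi|j|}\eta .
$$

So for fixed $j$ and $t$, the integrand in (3) is a mixture of mass $Ce^{\pi|j|}$.

Given a positive integrable function $X$, keep in (3) the pairs $(j,t)$ with $e^{\pi|j|}\le X(t)$. They form a mixture of mass $C\int X$. The discarded part has absolute value at most

$$
C\int\min\{1,X(t)^{-1}\}\,\eta(x-t)\,\eta(t-z)\,dt .
$$

By the Cauchy–Schwarz inequality and independence, its mean square is at most

$$
C\int\min\{1,X(t)^{-2}\}\,\Theta(t)\,dt,\qquad\Theta(t)=\mathbb E\,\eta(x-t)\cdot\mathbb E\,\eta(t-z). \tag{4}
$$

Each factor of $\Theta$ is bounded by 1 and has integral $\pi/2$.

If $T<L$, take $X=T\Theta^{1/2}$. Since $\int\Theta^{1/2}\le\pi/2$ and $\min\{1,X^{-2}\}\le X^{-1}$, the mass is at most $CT$ and (4) is at most $C/T$.

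If $T\ge L$, we first check that $\int\Theta^{1/3}\le CL^{1/3}$. On $[0,L]$ this follows from Hölder's inequality. Outside that interval, $\Theta(t)\le\eta(\operatorname{dist}(t,[0,L]))$ because $x\le L$ and $z\ge0$, and $\eta^{1/3}$ is integrable. Now take $X=TL^{-1/3}\Theta^{1/3}$. The mass is at most $CT$ and (4) is at most $CL/T^2$. ∎

**Theorem 1 (Settings A, B, C and D).** For all kernels, complete training sets, test dyads and $\lambda>0$,

$$
\Lambda^{\rm KK}_\lambda\le C\min\{n^{1/3},(nL)^{1/4}\}\,\Lambda^{\rm TS}. \tag{5}
$$

In Setting A one also has

$$
\Lambda^{\rm KK}_\lambda\le C\,(n\Lambda^{\rm TS})^{1/3}\le C\big(n\,\Lambda(\mathbf K)\Lambda(\mathbf G)\big)^{1/3}. \tag{6}
$$

*Proof.* We may assume $\mathbf w,\mathbf w'\ne0$. Draw eigenvalues $\sigma$ and $s$ independently, with probabilities proportional to $\|\mathbf P_\sigma\mathbf w\|_2^2$ and $\|\mathbf Q_s\mathbf w'\|_2^2$. Put

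$$
x=\log(\sigma\|\mathbf G\|/\lambda)\le L,\qquad z=\log(\|\mathbf G\|/s)\ge0 .
$$

Then $F^{\rm KK}=h(x-z)$, and every product $h(x-t)h(t'-z)$ is a two-step filter. A mixture $F$ of mass $T$ therefore satisfies $|\mathbf W[F]|_1\le T\Lambda^{\rm TS}$.

Define $\tilde n=n\|\mathbf w\|_2^2\|\mathbf w'\|_2^2/(\Lambda^{\rm TS})^2$. The first factor in (2) lies between $\|\mathbf w\|_2$ and $\sqrt m\,\|\mathbf w\|_2$, and similarly for the second. Hence $1\le\tilde n\le n$.

Take the mixture from Lemma 1 and apply (1) to its error. For every $T\ge1$ this gives

$$
\Lambda^{\rm KK}_\lambda\le C\Big(T+\frac{\sqrt{\tilde n\min\{T,L\}}}{T}\Big)\Lambda^{\rm TS}.
$$

The choices $T=\tilde n^{1/3}$ and $T=(\tilde nL)^{1/4}$ prove (5), even with $\tilde n$ in place of $n$.

In Setting A, $\mathbf w$ and $\mathbf w'$ are orthogonal projections of unit vectors. Thus $\tilde n\le n/(\Lambda^{\rm TS})^2$, which gives (6). ∎

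### 3.2 A well-conditioned example

Let $\mathbf K_0$ be a positive definite $d\times d$ matrix indexed by $0,\dots,d-1$. Write $\mathbf W_0(\lambda)$ for the Kronecker weight matrix at the training dyad $(0,0)$ when both Gram matrices equal $\mathbf K_0$. The weight placed outside the row and column of this dyad at $\lambda=1$ is

$$
A(\mathbf K_0)=\sum_{i,j\ne0}|\mathbf W_0(1)_{ij}|.
$$

For example, the smoother kernel $\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$ of Stock et al. has $\Lambda=1$ and $A=\frac14\big|\frac9{10}-2\cdot\frac34+\frac12\big|=\frac1{40}$. Appending an identity block to a matrix changes neither $\Lambda$ nor $A$. We call this *padding*.

**Lemma 2.** For each $0<\varepsilon<1/4$ there is an $R$ such that, for every $d\ge2$, some symmetric $d\times d$ matrix $\mathbf K_0$ has spectrum in $[e^{-R},e^R]$ and satisfies

$$
\Lambda(\mathbf K_0)\le C_\varepsilon,\qquad A(\mathbf K_0)\ge c_\varepsilon\,d^{1/2-\varepsilon}.
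$$

*Proof.* Put $\alpha=(2-2\varepsilon)\beta$, $\gamma=(2-\varepsilon)\beta$ and $R=\pi/(2\sinh\beta)$. Take $\beta>0$ so small that $R\ge2$ and $R\sinh\gamma<\pi$.

*Construction.* Let $\mathbf S$ be the cyclic shift on $\{-J,\dots,J\}$, and let $\mathbf C=\exp(R(\mathbf S+\mathbf S^\top)/2)$. Congruences below are modulo $2J+1$. Replace index $j$ by a group of $d_j=\lceil e^{2\alpha|j|}\rceil$ objects. Group 0 consists of a single object, which we number 0.

Let the isometry $\mathbf E$ map $\mathbf e_j$ to $d_j^{-1/2}$ times the indicator vector of group $j$, and set

$$
\mathbf K_0=\mathbf E\mathbf C\mathbf E^\top+(\mathbb I-\mathbf E\mathbf E^\top).
$$

Its spectrum lies in $[e^{-R},e^R]$, and its size lies between $e^{2\alpha J}$ and $C_\varepsilon e^{2\alpha J}$.

*One factor.* By Property 1, the function $h(R\cos\theta-\log\lambda)$ is analytic and bounded by $C_\varepsilon$ on $|\operatorname{Im}\theta|\le\gamma$, uniformly in $\lambda$. Its Fourier coefficients therefore satisfy $|b_l|\le C_\varepsilon e^{-\gamma|l|}$.

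The $(i,j)$ entry of $\mathbf H_{\mathbf C}(\lambda)$ is $\sum_{l\equiv i-j}b_l$, and $l\equiv i-j$ implies $|j|\le|i|+|l|$. So a row of $\mathbf E\mathbf H_{\mathbf C}(\lambda)\mathbf E^\top$ in group $i$ has absolute sum

$$
\sum_j|\mathbf H_{\mathbf C}(\lambda)_{ij}|\sqrt{d_j/d_i}\le\sqrt2\sum_l|b_l|e^{\alpha|l|}\le C_\varepsilon .
$$

The rest of $\mathbf H_{\mathbf K_0}(\lambda)$ is $(\mathbb I-\mathbf E\mathbf E^\top)/(1+\lambda)$, which adds at most 2.

*Two factors.* Let $b_{jl}$ be the Fourier coefficients of $h(R\cos\theta+R\cos\theta')$. Shifting the contour in one variable gives

$$
|b_{jl}|\le C_\varepsilon e^{-\gamma\max\{|j|,|l|\}}. \tag{7}
$$

We have $\mathbf W_0(1)=\mathbf E\widetilde{\mathbf W}\mathbf E^\top$, where $\widetilde{\mathbf W}_{jl}=\sum_{j'\equiv j,\,l'\equiv l}b_{j'l'}$.

The sum $B_r=\sum_{j+l=r}b_{jl}$ is the $r$-th Fourier coefficient of $h(2R\cos\theta)$. Define $\beta_i$ by $2R\sinh\beta_i=(2i+1)\pi$, so that $\beta_0=\beta$. With $\zeta_i=e^{-\beta_i+\mathrm i\theta}$, Property 1 gives

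$$
h(2R\cos\theta)-\frac12=\frac1R\sum_{i\ge0}\frac{\cos\theta}{\cos^2\theta+\sinh^2\beta_i}=\sum_{i\ge0}\frac{2}{R\cosh\beta_i}\operatorname{Re}\frac{\zeta_i}{1+\zeta_i^2}.
$$

For odd $r>0$, all terms contribute to $B_r$ with the same sign. Therefore $|B_r|\ge e^{-\beta r}/(R\cosh\beta)$.

Let $r$ be the largest odd integer not exceeding $(2-2\varepsilon)J$. Then $|B_r|\ge c_\varepsilon e^{-\alpha J}$. By (7), the sum of the entries $\widetilde{\mathbf W}_{jl}$ with $j+l=r$ differs from $B_r$ by at most $C_\varepsilon Je^{-\gamma J}$. Since $\gamma>\alpha$, this error is negligible for large $J$. For large $J$ we also have $r>J$, so these entries have $j,l>0$. Consequently,

$$
A(\mathbf K_0)\ge\sum_{j+l=r}|\widetilde{\mathbf W}_{jl}|\sqrt{d_jd_l}\ge c_\varepsilon e^{\alpha(r-J)}\ge c_\varepsilon\big(e^{2\alpha J}\big)^{1/2-\varepsilon}.
$$

For large $d$, take the largest $J$ that fits and pad. For the remaining values of $d$, pad the smoother kernel. ∎

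In this example the condition number is bounded. Two-step KRR has a bounded Lebesgue constant at every training dyad, for all regularization parameters. Kronecker KRR nevertheless has a constant of order almost $n^{1/4}$.

### 3.3 Optimality of the two exponents

We now place copies of one example at $T$ separated spectral scales. Within each factor the copies share objects. In the label matrix they occupy disjoint rectangles, so their weights cannot cancel.

**Lemma 3.** Let the symmetric $d\times d$ matrix $\mathbf K_0$ have spectrum in $[e^{-R},e^R]$. Put $\Lambda_0=\Lambda(\mathbf K_0)$ and assume $A=A(\mathbf K_0)>0$. Let $B,M\ge1$ be powers of two, and set

$$
T=B^2,\qquad\rho=1+\frac{4de^{2R}}{\min\{A,1\}}.
$$

There are positive definite matrices $\mathbf K,\mathbf G$ of equal size at most $dM^2B^3$, and a training dyad, such that for $\lambda=1$

$$
\Lambda^{\rm KK}_1\ge M^2TA/2,\qquad L\le2T\log\rho .
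$$

In addition, either one of the following can be arranged:

- (a) $\Lambda(\mathbf K),\Lambda(\mathbf G)\le C(M\Lambda_0+\log 2T)$;
- (b) $\Lambda^{\rm TS}\le CM^2\Lambda_0^2$ at this dyad.

*Proof.* *Construction.* Put $S=M^2T$, and let $\boldsymbol\omega_0,\boldsymbol\omega_1,\dots$ be the Walsh basis of $\mathbb R^S$ (Property 2). Write $a\in\{0,\dots,T-1\}$ as $a=a_1B+a_2$ with $0\le a_1,a_2<B$. Define two orthonormal systems in $\mathbb R^B\otimes\mathbb R^S$:

$$
\mathbf z_a=\mathbf e_{a_1}\otimes\boldsymbol\omega_{a_2},\qquad\mathbf z'_a=\mathbf e_{a_2}\otimes\boldsymbol\omega_{a_1}.
$$

Let $(\mathbf y_a)$ be the Walsh basis of $\mathbb R^T$ in case (a), and the columns of the Haar matrix in case (b). In both cases $T^{-1/2}\sum_a\mathbf y_a=\mathbf e_0$.

Define an isometry $\mathbf E:\mathbb R^T\otimes\mathbb R^d\to\mathbb R^T\oplus(\mathbb R^{BS})^{d-1}$ as follows. It maps $\mathbf e_a\otimes\mathbf e_0$ to $\mathbf y_a$ in summand 0. For $i\ne0$ it maps $\mathbf e_a\otimes\mathbf e_i$ to $\mathbf z_a$ in summand $i$. Define $\mathbf E'$ in the same way with $\mathbf z'_a$, and set

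$$
\mathbf K=\mathbf E\big(\operatorname{diag}(\rho^{-a})\otimes\mathbf K_0\big)\mathbf E^\top+\mathbb I-\mathbf E\mathbf E^\top,
$$

$$
\mathbf G=\mathbf E'\big(\operatorname{diag}(\rho^{a})\otimes\mathbf K_0\big)\mathbf E'^\top+\mathbb I-\mathbf E'\mathbf E'^\top .
$$

The size is $T+(d-1)BS\le dM^2B^3$. Also $\|\mathbf K\|\|\mathbf G\|\le\rho^T$, which gives the bound on $L$. In both factors, the test object is coordinate 0 of summand 0.

*The Kronecker weights.* For $i,j\ne0$, the block of the weight matrix belonging to summands $i$ and $j$ is

$$
\frac1T\sum_{a,b}\mathbf W_0(\rho^{a-b})_{ij}\,\mathbf z_a\mathbf z_b'^\top .
$$

Each matrix $\mathbf z_a\mathbf z_b'^\top$ has $|\cdot|_1$-norm $S$. The matrices $\mathbf z_a\mathbf z_a'^\top$ have disjoint supports, because the pair $(a_1,a_2)$ determines $a$. Summed over $i,j\ne0$, the terms with $a=b$ thus have norm exactly $SA$.

For $a\ne b$, the filter defining $\mathbf W_0(\rho^{a-b})$ is within $e^{2R}\rho^{-|a-b|}$ of the constant 0 or the constant 1. A constant filter gives a multiple of $\mathbf e_0\mathbf e_0^\top$. By (1),

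$$
\sum_{i,j\ne0}|\mathbf W_0(\rho^{a-b})_{ij}|\le de^{2R}\rho^{-|a-b|}.
$$

The terms with $a\ne b$ therefore have total norm at most $2Sde^{2R}/(\rho-1)\le SA/2$. Hence $\Lambda^{\rm KK}_1\ge SA/2$.

*The factors.* We treat $\mathbf K$; the argument for $\mathbf G$ is the same. For $\lambda>0$, let $I$ be the interval $\{a:\lambda\rho^a\le1\}$, and write

$$
\mathbf H_{\mathbf K_0}(\lambda\rho^a)=1_{\{a\in I\}}\,\mathbb I+\mathbf D_a .
$$

We have both $\|\mathbf D_a\|_\infty\le\Lambda_0+1$ and $\|\mathbf D_a\|_\infty\le\sqrt d\,e^R\min\{\lambda\rho^a,(\lambda\rho^a)^{-1}\}$. Use the first bound for the at most two indices with $\rho^{-1}<\lambda\rho^a<\rho$, and the second for the others. Since $\Lambda_0\ge1$, we obtain $\sum_a\|\mathbf D_a\|_\infty\le5\Lambda_0$. Now

$$
\mathbf H_{\mathbf K}(\lambda)=\sum_{a\in I}\mathbf E(\mathbf e_a\mathbf e_a^\top\otimes\mathbb I)\mathbf E^\top+\sum_a\mathbf E(\mathbf e_a\mathbf e_a^\top\otimes\mathbf D_a)\mathbf E^\top+\frac{\mathbb I-\mathbf E\mathbf E^\top}{1+\lambda}. \tag{8}
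$$

In case (a), the first sum in (8) and the matrix $\mathbf E\mathbf E^\top$ are block diagonal. Each block projects onto an interval of Walsh vectors with indices below $T$, so their $\infty$-norms are at most $C\log2T$. Every outer product of two vectors from $\{\mathbf y_a,\mathbf z_a\}$ has $\infty$-norm at most $\sqrt{S/T}=M$. The second sum thus has norm at most $5M\Lambda_0$, which proves (a).

In case (b), apply (8) to the unit vector of the test object. The last term vanishes. The first becomes $T^{-1/2}\sum_{a\in I}\mathbf y_a$, whose $\ell^1$-norm is at most 8 by Property 2. The second becomes $T^{-1/2}\sum_a\mathbf E(\mathbf e_a\otimes\mathbf D_a\mathbf e_0)$. Its $\ell^1$-norm is at most $5M\Lambda_0$, because $\|\mathbf y_a\|_1,\|\mathbf z_a\|_1\le M\sqrt T$ and $\mathbf D_a$ is symmetric. Now (2) gives (b). ∎

**Theorem 2 (Settings A, B, C and D).** Let $m=q\ge3$ and $\lambda=1$, and fix one of the four settings. For each statement below there are strictly positive definite kernels on finite sets, a complete training set and a test dyad for which it holds.

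1. $\Lambda^{\rm TS}\le C$ and $\Lambda^{\rm KK}_1\ge c\,n^{1/3}$.
2. Given $0<\varepsilon<1/4$ and $C_\varepsilon\le L_0\le n^{1/3}$, one has $L\le L_0$, $\Lambda^{\rm TS}\le C_\varepsilon$ and $\Lambda^{\rm KK}_1\ge c_\varepsilon n^{-\varepsilon}(nL_0)^{1/4}$.
3. Given $\log m\le M_0\le\sqrt m$, one has $\Lambda(\mathbf K),\Lambda(\mathbf G)\le CM_0$ and $\Lambda^{\rm KK}_1\ge c\,(nM_0^2)^{1/3}$.

*Proof.* We begin with Setting A and pad all matrices to size $m$.

For statement 1, apply Lemma 3(b) to the smoother kernel, with $M=1$ and $B$ the largest power of two such that $2B^3\le m$. Then $T\ge cm^{2/3}=cn^{1/3}$.

For statement 3, apply Lemma 3(a) to the smoother kernel. Let $M$ be the largest power of two with $M\le M_0$ and $2M^2\le m$. Let $B$ be the largest power of two with $2M^2B^3\le m$. Then $M^2T\ge c(m^2M_0^2)^{1/3}$.

For statement 2, start from the matrices of Lemma 2. For $d\le m$ they have $2\log\rho\le C'_\varepsilon\log m$, with a constant $C'_\varepsilon\ge2$.

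If $L_0<C'_\varepsilon\log m$, then Lemma 2 itself suffices, with $d=m$ and $\mathbf K=\mathbf G=\mathbf K_0$. Otherwise, let $B$ be the largest power of two with $C'_\varepsilon B^2\log m\le L_0$. Then $d=\lfloor m/B^3\rfloor\ge2$. Lemma 3(b) with $M=1$ gives $L\le L_0$, $\Lambda^{\rm TS}\le C_\varepsilon$ and

$$
\Lambda^{\rm KK}_1\ge c_\varepsilon B^2(m/B^3)^{1/2-\varepsilon}\ge c_\varepsilon\,n^{1/4-\varepsilon/2}\,(L_0/\log m)^{1/4}.
$$

The logarithm is absorbed by a further factor $n^{-\varepsilon/2}$.

For the other settings, replace one or both test objects by a new object. Give it the same kernel values with the training objects, and a self-similarity larger by 1. The kernel remains strictly positive definite and all weights are unchanged. ∎

Statements 1 and 2 show that neither exponent in (5) can be lowered. Statement 3 shows that (6) is optimal up to an absolute constant over the stated range.

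In particular, Kronecker KRR can turn a matrix of zeros and ones into a prediction of absolute value $cn^{1/3}$. With the same kernels, every in-sample two-step prediction is $O(\log^2n)$, whatever the regularization parameters.

### 3.4 Universality and consistency beyond the squared loss

We first show what the product does inherit from its factors.

**Theorem 3.** Let $k$ and $g$ be ridge-universal, and let $f$ be continuous.

1. $f^{\rm TS}_{\lambda_u,\lambda_v}\to f$ uniformly as $\lambda_u,\lambda_v\to0$.
2. If $f$ satisfies a source condition, then $f^{\rm KK}_\lambda\to f$ in $L^4$ as $\lambda\to0$.

*Proof.* The operator $H_{\mathcal K}(\lambda)$ has a continuous integral kernel, so its norms on $C(\mathcal U)$ and on $L^\infty$ agree. By the uniform boundedness principle there is an $M\ge1$ such that

$$
\|\lambda(\mathcal K+\lambda)^{-1}\|_{L^\infty\to L^\infty}\le M\qquad\text{for all }\lambda>0,
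$$

and likewise for $\mathcal G$. The two-step operators are therefore uniformly bounded. They converge on sums of products of continuous functions, which are dense. This proves statement 1.

Put $\delta=1/(2M)$. A Neumann series around the point $|\zeta|$ shows that $H_{\mathcal K}(\zeta)$ is uniformly bounded on $L^\infty$ for $\arg\zeta=\delta$. By Property 1 it is uniformly bounded on $L^2$ for $0\le\arg\zeta\le\pi-\delta/2$. Apply Property 3 in the variable $\log\zeta$. It follows that $H_{\mathcal K}(\mathrm it)$, $t>0$, is uniformly bounded on $L^{p_0}$, where

$$
p_0=4\,\frac{\pi-3\delta/2}{\pi-2\delta}>4 .
$$

Since $\mathcal K$ is bounded on $L^{p_0}$, the norm of $H_{\mathcal K}(\mathrm it)$ is in fact $O(\min\{1,1/t\})$. The same holds for $\mathcal G$.

Partial fractions give

$$
\int_0^\infty\frac{\sigma}{\sigma+\mathrm it}\cdot\frac{s}{s+\mathrm i\lambda/t}\,\frac{dt}{t}=-\frac{\sigma s}{\sigma s+\lambda}\Big(\log\frac{\lambda}{\sigma s}+\mathrm i\pi\Big).
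$$

Expanding in real eigenfunctions, we obtain

$$
f^{\rm KK}_\lambda=-\frac1\pi\operatorname{Im}\int_0^\infty\big(H_{\mathcal K}(\mathrm it)\otimes H_{\mathcal G}(\mathrm i\lambda/t)\big)f\,\frac{dt}{t}. \tag{9}
$$

By Fubini's theorem, the norm of a tensor product on $L^{p_0}$ is at most the product of the norms. Thus $\|f^{\rm KK}_\lambda\|_{p_0}=O(\log(1/\lambda))$. The source condition gives $\|f^{\rm KK}_\lambda-f\|_2=O(\lambda^{\min\{\nu,1\}})$. Hölder's inequality between $L^2$ and $L^{p_0}$ proves statement 2. ∎

The exponent $p_0$ in this proof depends on the kernels. The next theorem shows that no exponent above 4 works for all of them, however $\lambda$ tends to zero.

**Theorem 4.** For every $p>4$ there are a ridge-universal kernel $k=g$, a continuous function $f$ satisfying a source condition, and an $\varepsilon>0$ such that

$$
\|f^{\rm KK}_\lambda\|_p\ge\lambda^{-\varepsilon/4}\qquad\text{for all sufficiently small }\lambda>0 .
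$$

*Proof.* Define $\varepsilon$ by $4\varepsilon=1/2-2/p$. Let $\mathbf K_d$ be the matrix of Lemma 2 of size $d$, and let $\mathbf W_d(\lambda)$ be its weight matrices at the dyad $(0,0)$.

*One label matrix is bad for an interval of parameters.* Put $A_d=\sup_\lambda|\mathbf W_d(\lambda)|_1\ge c_\varepsilon d^{1/2-\varepsilon}$, and take $d$ large enough that $A_d>2$. If $|\log\lambda|>\log d+2R$, the filter is within $1/d$ of 0 or of 1, so (1) gives $|\mathbf W_d(\lambda)|_1\le2$. The supremum is therefore attained at some $\lambda_d$ with $|\log\lambda_d|\le\log d+2R$.

Let $\mathbf Y_d$ be the sign matrix of $\mathbf W_d(\lambda_d)$, and put

$$
\phi_d(t)=\sum_{i,j}\mathbf W_d(\lambda_de^t)_{ij}(\mathbf Y_d)_{ij}.
$$

This function is analytic and bounded by $d$ on $|\operatorname{Im}t|\le\pi/2$. On the real line it is bounded by $A_d$. The three-lines theorem gives $|\phi_d|\le eA_d$ on $|\operatorname{Im}t|\le1/\log d$. Cauchy's estimate then gives $|\phi_d'|\le eA_d\log d$ on the real line. Since $\phi_d(0)=A_d$,

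$$
\phi_d(t)\ge A_d/2\qquad\text{for real }|t|\le1/(6\log d). \tag{10}
$$

*The space.* For integers $r$ beyond a large threshold, put

$$
d_r=\lfloor e^{\sqrt r/4}\rfloor,\qquad a_r=\big(e^{-\sqrt r}/\lambda_{d_r}\big)^{1/2}.
$$

Then $c_\varepsilon d_r^{-5}\le a_r^2\le C_\varepsilon d_r^{-3}$. Let $\mu_r$ be probabilities proportional to $r^{-2}$.

Let $\mathcal U=\mathcal V$ be the one-point compactification of the discrete set of triples $(r,i,\tau)$, with $0\le i<d_r$ and $\tau=\pm1$. Give each triple the probability $\mu_r/(2d_r)$. We call a function odd or even according to its behavior under $\tau\mapsto-\tau$.

*The kernel.* Define

$$
k_{\rm odd}\big((r,i,\tau),(r,j,\tau')\big)=\tau\tau'\,\frac{a_rd_r}{\mu_r}\,(\mathbf K_{d_r})_{ij},
$$

and let $k_{\rm odd}$ vanish on all other pairs. Its values on block $r$ are $O(r^2d_r^{-1/2})$ and tend to zero, so it is continuous. Its integral operator annihilates even functions and acts as $a_r\mathbf K_{d_r}$ on the odd functions of block $r$.

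Enumerate the pairs $\{(r,i,+1),(r,i,-1)\}$. Let $\mathcal E_j$ be conditional expectation with respect to the partition whose cells are the first $j$ pairs and the remaining set. Each $\mathcal E_j$ has a continuous positive semidefinite kernel. Let $k_{\rm even}$ be the kernel of $\sum_j\epsilon_j\mathcal E_j$, with $\epsilon_j>0$ small enough that the series of kernels converges uniformly. Put $k=k_{\rm even}+k_{\rm odd}$.

On even functions,

$$
H_{\mathcal K}(\lambda)=\sum_j(\theta_j-\theta_{j+1})\,\mathcal E_j,\qquad\theta_j=\frac{\sum_{l\ge j}\epsilon_l}{\lambda+\sum_{l\ge j}\epsilon_l}.
$$

This is a contraction in the maximum norm. On odd functions, $H_{\mathcal K}(\lambda)$ has norm at most $\sup_d\Lambda(\mathbf K_d)\le C_\varepsilon$.

Functions that are constant outside a finite set of triples are dense in $C(\mathcal U)$. Each of them is a finite sum of continuous eigenfunctions with positive eigenvalues. Hence $k$ is ridge-universal.

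*The target.* Set

$$
f\big((r,i,\tau),(r,j,\tau')\big)=\tau\tau'\,d_r^{-\varepsilon}\,(\mathbf Y_{d_r})_{ij},
$$

and $f=0$ elsewhere. This function is continuous. Its $r$-th block has $L^2$-norm at most $\mu_rd_r^{-\varepsilon}$ and involves only eigenvalues of $\mathcal K\otimes\mathcal K$ that are at least $c_\varepsilon d_r^{-5}$. So $f$ satisfies the source condition with $\nu=\varepsilon/5$.

Given a small $\lambda$, choose $r$ with $\sqrt r\le\log(1/\lambda)<\sqrt{r+1}$. Then $\lambda/a_r^2=\lambda_{d_r}e^t$, where

$$
|t|\le\frac1{2\sqrt r}\le\frac1{6\log d_r}.
$$

The value of $f^{\rm KK}_\lambda$ at the dyad $((r,0,1),(r,0,1))$ is $d_r^{-\varepsilon}\phi_{d_r}(t)$. By (10),

$$
\|f^{\rm KK}_\lambda\|_p\ge c_\varepsilon\,d_r^{1/2-2\varepsilon}\Big(\frac{\mu_r}{2d_r}\Big)^{2/p}\ge c_\varepsilon\,r^{-1}d_r^{2\varepsilon}.
$$

Finally, $d_r\ge c\lambda^{-1/4}$ and $r\le\log^2(1/\lambda)$, which proves the claim. ∎

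The divergence also occurs with finite random samples.

**Corollary 1.** In the example of Theorem 4, draw $m$ instances and $q$ tasks independently. Let $\mathbf Y_{ij}$ equal $f(u_i,v_j)$ plus independent, identically distributed, centered noise of finite variance. Let $\ell=\min\{m,q\}\to\infty$.

1. If $\lambda\to0$ and $\lambda\ge\ell^{-1/2}$, then Kronecker KRR with parameter $n\lambda$ has $L^p$-error tending to infinity in probability.
2. If $\lambda_u=\lambda_v=\ell^{-1/10}$, then two-step KRR with parameters $m\lambda_u$ and $q\lambda_v$ converges uniformly to $f$ in probability.

*Proof.* Let $Z_{ij}$ be a fixed Hilbert-space-valued function of $(u_i,v_j,\mathbf Y_{ij})$, and let $\bar Z$ be its average over the dataset. Terms with no common row or column are independent. Therefore

$$
\mathbb E\|\bar Z-\mathbb EZ_{11}\|^2\le2\,\mathbb E\|Z_{11}\|^2/\ell. \tag{11}
$$

We work in the reproducing kernel Hilbert space of the product kernel. Its norm controls the maximum norm up to a constant. Denote the feature map by $\Phi$ and the empirical covariance operator by $\widehat{\mathcal C}$.

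For statement 1, take $Z_{ij}=(\mathbf Y_{ij}-f^{\rm KK}_\lambda(u_i,v_j))\Phi(u_i,v_j)$. Its mean is $\lambda f^{\rm KK}_\lambda$. Its second moment is bounded, because $\|f-f^{\rm KK}_\lambda\|_2\le\|f\|_2$. The estimator $\hat f$ satisfies

$$
\hat f-f^{\rm KK}_\lambda=(\widehat{\mathcal C}+\lambda)^{-1}(\bar Z-\mathbb EZ_{11}).
$$

By (11), $\mathbb E\|\hat f-f^{\rm KK}_\lambda\|_\infty=O(1/(\lambda\sqrt\ell))=O(1)$. Theorem 4 now applies.

For statement 2, let $\widehat{\mathcal C}_k$ and $\widehat{\mathcal C}_g$ be the empirical covariance operators of the factors. The estimator is $\widehat{\mathcal Q}^{-1}\hat b$, where

$$
\widehat{\mathcal Q}=(\widehat{\mathcal C}_k+\lambda_u)\otimes(\widehat{\mathcal C}_g+\lambda_v),\qquad\hat b=\frac1n\sum_{i,j}\mathbf Y_{ij}\Phi(u_i,v_j).
$$

By (11), both differ from their population versions $\mathcal Q$ and $b$ by $O_P(\ell^{-1/2})$. Both $\widehat{\mathcal Q}$ and $\mathcal Q$ are bounded below by $\lambda_u\lambda_v$. The estimator therefore differs from $\mathcal Q^{-1}b=f^{\rm TS}_{\lambda_u,\lambda_v}$ by

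$$
O_P\big(\ell^{-1/2}(\lambda_u\lambda_v)^{-2}\big)=O_P(\ell^{-1/10}).
$$

Theorem 3 completes the proof. ∎

## 4 Related work

### 4.1 Results on pairwise learning

Two-step KRR was proposed by Pahikkala et al. (2014) and by Romera-Paredes and Torr (2015). Our framework, including the use of filters in two spectral variables, is that of Stock et al. (2018). Their equivalence theorems are compatible with our examples, since they change the pairwise kernel while we keep $k$ and $g$ fixed. Graham et al. (2021) prove uniform rates for dyadic regression with a Nadaraya–Watson estimator.

### 4.2 Results on kernel ridge regression in the maximum norm

The closest work that we know is that of Maran and Szepesvári (2026). They bound Lebesgue constants of population KRR for kernels that are diagonal in the Fourier basis, including multivariate product kernels. Theorem 1 makes no assumption on the eigenvectors or eigenvalues, and it compares the product directly with its factors.

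Uniform convergence for sufficiently smooth targets was proved by Fischer and Steinwart (2020) and by Dommel and Lakshmanan (2025). Alaifari et al. (2024) show that Tikhonov regularization can be unstable in $L^\infty$. Hou and Li (2026) construct kernels with Sobolev-equivalent norms for which KRR has a large bias on Hölder-type classes. These negative results concern a single operator. In Theorem 4 both factors converge uniformly for every continuous target, and the divergence comes only from the way they are combined.

### 4.3 Results and techniques from harmonic analysis

Two-step and Kronecker KRR resemble rectangular and curved summation of a double Fourier series. Square partial sums of degree $N$ have Lebesgue constants of order $\log^2N$, whereas circular sums have constants of order $\sqrt N$; see Liflyand (2006). With $n\asymp N^2$ grid points, this is the $n^{1/4}$ example mentioned in the introduction. Fefferman (1971) showed that the disc multiplier is unbounded on $L^p$ for every $p\ne2$. Theorem 3 does not apply there, because one-dimensional Fourier sums do not converge uniformly for all continuous functions.

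Several of our tools have known origins:

- Cutting at quantiles in Lemma 1 resembles the device of Christ and Kiselev (2001).
- The growing groups in Lemma 2 imitate spaces of exponential volume growth, where the $L^p$-spectrum depends on $p$ (Davies et al., 1988).
- The use of the Haar matrix in Lemma 3 is in the spirit of Olevskii (1975).
- Formula (9) is a version of Rosenblum's (1956) integral for Sylvester equations, and the interpolation step in Theorem 3 is standard for resolvents.
- The error identity in Corollary 1 follows Smale and Zhou (2007).

## 5 Conclusions

Universality passes from two kernels to their product, but uniform convergence of ridge regression does not. The worst-case loss of Kronecker KRR relative to two-step KRR is of order exactly $n^{1/3}$, and the exponent drops to $1/4$ for well-conditioned problems. For ridge-universal factors and targets with a source condition, $L^4$ is the strongest $L^p$-norm in which convergence is guaranteed.

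The examples are constructed for this purpose, and we do not claim that common kernels attain them. They use square label matrices, and the bound involving $L$ is matched only up to $n^\varepsilon$. One question remains open. If $\Lambda(\mathbf K)$ and $\Lambda(\mathbf G)$ must be bounded, instead of logarithmic as in Theorem 2, our results place the best exponent between $1/4$ and $1/3$ without determining it.

## Appendix: Auxiliary properties

**Property 1 (logistic function).** For $|\operatorname{Im}\zeta|<\pi$, one has $|h(\zeta)|\le1/\cos(\operatorname{Im}\zeta/2)$. Moreover,

$$
\widehat{h'}(\omega)=\int h'(t)e^{-\mathrm i\omega t}\,dt=\frac{\pi\omega}{\sinh\pi\omega},\qquad h(t)=\frac12+\sum_{i\ge0}\frac{2t}{t^2+(2i+1)^2\pi^2}.
$$

The inequality follows from $|1+re^{\mathrm i\theta}|\ge(1+r)\cos(\theta/2)$. The two identities are the classical characteristic function of the logistic distribution and the partial fraction expansion of $\tanh$.

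**Property 2 (Walsh and Haar vectors).** The Walsh basis of $\mathbb R^{2^N}$ is

$$
\boldsymbol\omega_j(x)=2^{-N/2}(-1)^{\sum_i j_ix_i},
$$

where $j_i$ and $x_i$ are binary digits. For $T$ a power of two, the orthogonal $T\times T$ Haar matrix $\mathsf H$ has row 0 constant and equal to $T^{-1/2}$. Each other row takes the values $\pm2^{-l/2}$ on the two halves of a dyadic interval of length $2^l$ and vanishes elsewhere. For every interval $I\subseteq\{0,\dots,T-1\}$ with $T\le2^N$,

$$
\Big\|\sum_{j\in I}\boldsymbol\omega_j\boldsymbol\omega_j^\top\Big\|_\infty\le2\log_2(2T),\qquad\|\mathsf H\mathbf 1_I\|_1\le8\sqrt T .
$$

*Proof.* Suppose first that $I$ is dyadic of length $2^l$. The $(x,x')$ entry of the projection is $\pm2^{l-N}$ if $x$ and $x'$ share their lowest $l$ digits, and it is zero otherwise. The norm is then 1. A general interval is a disjoint union of at most $2\log_2(2T)$ dyadic intervals.

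For the second bound, row 0 contributes at most $\sqrt T$. For each $l$, at most two rows of length $2^l$ are not orthogonal to $\mathbf 1_I$, and each contributes at most $2^{l/2}$. Summing the geometric series gives the result. ∎

**Property 3 (Stein, 1956).** Let $\mathcal T_\zeta$ be operators on $L^2$ of a probability space. Suppose they are analytic in a neighborhood of the strip $a\le\operatorname{Im}\zeta\le b$, with norms at most $M_1$ on the strip. Suppose also that their norms on $L^\infty$ are at most $M_0$ for $\operatorname{Im}\zeta=a$. Then, for $0<\theta<1$ and $\operatorname{Im}\zeta=(1-\theta)a+\theta b$,

$$
\|\mathcal T_\zeta\|_{L^{2/\theta}\to L^{2/\theta}}\le M_0^{1-\theta}M_1^{\theta}.
$$
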